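\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rank_{psd}}

\title{Projection of spectrahedra and approximation\\ in convex vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a linear matrix inequality must be if a projection of its solution set is to approximate a given convex body in $\R^q$, such as a bounded part of the upper image of a convex vector optimization problem. For every convex body, relative volume error $\eps$ is reached with matrices of order $\eps^{-(q-1)/8-o(1)}$, and this exponent is optimal in every dimension. It is a quarter of the classical exponent for polytopes, and projections of polyhedra need at least twice this exponent. The same rate holds in the Hausdorff distance for all planar bodies and for smooth bodies of positive curvature. The construction also gives exact representations: the convex hull of $n$ random points on a sphere has semidefinite extension complexity $n^{1/4+o(1)}$.
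\end{abstract}

\section{Problem formulation and motivation}

A {\em spectrahedron of size $m$} is a set $\{\xi\in\R^N:\; G_0+\sum_i\xi_iG_i\succeq 0\}$, where the $G_i$ are symmetric $m\times m$ matrices and $N$ is arbitrary. An affine image of it is called a {\em shadow of size $m$}. The shadow is {\em polyhedral} if all $G_i$ are diagonal. For a convex body $B\subseteq\R^q$, $q\geq2$, and $\eps\in(0,1)$ we consider the problem
\begin{equation}\label{A}
\tag{A} \text{minimize } m \quad\text{s.t.}\quad Q\subseteq B \text{ is a shadow of size } m,\quad \vol(B\setminus Q)\leq\eps\vol B .
\end{equation}

L\"ohne \cite{Loe} expressed linear vector optimization as the projection of a polyhedral cone and pointed out that this ties the subject to the approximation of convex sets. Problem \eqref{A} is a quantitative form of this tie, with the semidefinite cone admitted in place of the orthant. It asks for the smallest cone projection problem that reproduces the image of a given convex problem. The opposite task, to approximate a shadow by polyhedra, is treated in \cite{DL}.

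A polytope needs of the order $\eps^{-(q-1)/2}$ vertices or facets in the worst case, see \cite{Bro}. Projection saves much for special bodies such as the ball \cite{BN}. Kwan, Sauermann and Zhao \cite{KSZ}, building on \cite{Shi}, showed that the convex hull of $n$ random points on a sphere is a polyhedral shadow of size $\Theta(\sqrt n)$. For general shadows, counting arguments yield only fourth roots as lower bounds \cite{GRT,BDP,AKW}. We know of no earlier construction for generic polytopes or bodies that goes below the square root. (The results of \cite{Bar} concern growing dimension.) We show that the fourth root is attained:
\begin{itemize}
\item The worst-case value of \eqref{A} has exponent $(q-1)/8$ in every dimension. No smoothness is assumed.
\item Polyhedral shadows need exponent at least $(q-1)/4$. Semidefinite constraints thus at least double the worst-case order of approximation.
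\item The lower bound of Gouveia, Robinson and Thomas \cite{GRT} has the right exponent for random polytopes of any fixed dimension.
\end{itemize}
Section \ref{sec_res} states the results. In Section \ref{sec_tab} we store about $m^4$ numbers in a spectrahedron of size $m$ in such a way that they can be read stably. Section \ref{sec_slack} uses this to factorize slack matrices, and Section \ref{sec_proof} treats arbitrary convex bodies.

Throughout, $q$ is fixed and $d:=q-1$. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\ball$ for the unit ball, $d_H$ for the Hausdorff distance, $\ind{\cdot}$ for an indicator, and $[M]:=\{1,\dots,M\}$. A body $B\subseteq\R^q$ is in {\em John position} if $\ball\subseteq B\subseteq q\ball$, which can be achieved by an affine map. The symbols $O$, $\lesssim$, $\asymp$ hide factors that depend only on $q$ and on parameters declared fixed. A linear equation does not increase the size of a shadow, and a linear inequality adds one. The convex hull of nonempty bounded shadows of sizes $m_i$ is a shadow of size $\sum_i(m_i+1)$, as is seen by adding their homogenizations.

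\section{Main results and connection to vector optimization}\label{sec_res}

\begin{theorem}[Approximation theorem]\label{th_vol}
Fix $\eta>0$. For every convex body $B\subseteq\R^q$ and every $\eps\in(0,1)$ there is a shadow $Q\subseteq B$ of size $O(\eps^{-(q-1)/8-\eta})$ such that $\vol(B\setminus Q)\leq\eps\vol B$.
\end{theorem}

We call $B$ {\em $\kappa$-regular} if its boundary is of class $C^2$ and all principal curvatures lie in $[1/\kappa,\kappa]$.

\begin{theorem}\label{th_haus}
Fix $\eta>0$ and $\kappa\geq1$. Let $B$ be a convex body in the unit disc of $\R^2$, or a $\kappa$-regular body in $\R^q$. For every $\eps\in(0,1)$ there is a shadow $Q\subseteq B$ of size $O(\eps^{-(q-1)/8-\eta})$ such that $d_H(B,Q)\leq\eps$.
\end{theorem}

\begin{theorem}\label{th_rand}
Fix $\eta>0$. Let $m$ be the least size of a shadow that equals the convex hull of $n$ independent uniform points on the unit sphere of $\R^q$. Then $n^{1/4}\lesssim m\lesssim n^{1/4+\eta}$ with probability tending to one.
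\end{theorem}

The proofs are given in Sections \ref{sec_slack} and \ref{sec_proof}. Now let $\P=\P+C$ be the closed upper image of a convex vector optimization problem with ordering cone $C$. For a reference point $\bar y$, the volume of $\P\cap(\bar y-C)$ is known as the {\em hypervolume}. Theorem \ref{th_vol}, applied to this set, gives the following.

\begin{corollary}
Fix $\eta>0$ and let $\P\cap(\bar y-C)$ be a convex body. There is a vector optimization problem with an affine objective and one linear matrix inequality of order $O(\eps^{-(q-1)/8-\eta})$ whose upper image lies in $\P$ and has at least $1-\eps$ times the hypervolume of $\P$.
\end{corollary}

The exponent cannot be lowered. The proof is the rounding argument of \cite{BDP,AKW}. Since $d_H(B,Q)\leq\eps$ implies $\vol(B\triangle Q)\lesssim\eps$, it applies to Theorem \ref{th_haus} as well.

\begin{proposition}\label{pr_low}
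For all small $\eps$ there is a $2$-regular body $B$ such that every shadow $Q$ with $\vol(B\triangle Q)\leq\eps$ has size $\gtrsim\eps^{-d/8}\log^{-1/4}(1/\eps)$. If $Q$ is polyhedral, its size is $\gtrsim\eps^{-d/4}\log^{-1/2}(1/\eps)$.
\end{proposition}
\begin{proof}
Let $Q\subseteq[-2,2]^q$ be the image of a nonempty spectrahedron $R$ of size $m$. Lines in $R$ are mapped to points, so we may assume that $G_1,\dots,G_N$ are linearly independent, whence $N\leq m^2$. A large upper bound on the trace makes $R$ compact and moves $Q$ by less than $\eps$. Pass to the affine hull of $R$ and put $R$ in John position. After removing the common kernel of the matrices we may take $G_0=I$. Then $\|G_i\|\leq1$, and the affine map has bounded coefficients. Round all coefficients to multiples of $\eps(2m)^{-c}$, with $c$ a large constant. This changes the gauge of $R$ by a factor $1+O(\eps)$ and moves $Q$ by $O(\eps)$. Hence, up to Hausdorff distance $O(\eps)$, there are at most $\exp O(m^4\log(m/\eps))$ such shadows. In the polyhedral case $N\leq m$, and $m^4$ is replaced by $m^2$.

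Let $\eps':=c'\eps$ for a large constant $c'$. Choose $n\asymp\eps^{-d/2}$ disjoint caps of radius $\sqrt{\eps'}$ on the unit sphere. For $I\subseteq[n]$, add to the radial function of $\ball$ a smooth bump of height $c''\eps'$ on each cap in $I$. If $c''$ is small, independently of $c'$, the resulting body $B_I$ is $2$-regular. There are $2^{\Omega(n)}$ sets $I$ that pairwise differ in at least $n/4$ elements, and their bodies satisfy $\vol(B_I\triangle B_J)\gtrsim\eps'$. Intersect the approximating shadows with $[-2,2]^q$. For large $c'$ their roundings are distinct. Thus $m^4\log(m/\eps)\gtrsim n$, respectively $m^2\log(m/\eps)\gtrsim n$.
\end{proof}

\begin{remark}
The theorems determine the exponent, but not the exact order. We do not know whether Theorem \ref{th_haus} holds for all convex bodies when $q\geq3$. The saving concerns the order $m$ of the matrix inequality, which has about $m^2$ variables and $m^4$ coefficients.
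\end{remark}

\section{Factorization of tables}\label{sec_tab}

For a nonnegative matrix $S$, possibly with infinite index sets, $\rk S$ is the least $m$ such that $S_{ij}=\tr(G_iH_j)$ with positive semidefinite $m\times m$ matrices $G_i,H_j$. We use the following facts, see \cite{GPT,FGPRT}.
\begin{enumerate}[(F1)]
\item $\rk$ is invariant under transposition and is at most the number of distinct rows. It does not increase if rows are repeated or multiplied by nonnegative numbers. It is subadditive under sums and under partitions of the rows or columns.
\item If the points $\xi_i$ lie in a spectrahedron of size $m$ on which the affine functions $g_j$ are nonnegative, then $\rk(g_j(\xi_i))\leq m+1$.
\item If the $g_j$ are affine and $g_j(v_i)=\tr(G_iH_j)$ is a factorization of order $m$, then the set $\{y:\;\exists G\succeq0\ \forall j:\ g_j(y)=\tr(GH_j)\}$ is a shadow of size $m$. It contains all $v_i$, and all $g_j$ are nonnegative on it.
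\end{enumerate}

Let $D$ denote the Hamming distance of binary strings. We first separate two arbitrary sets of strings with a margin $1/\Lambda$. Polyhedral separators of size $O(2^{k/2})$ in $\{0,1\}^k$ are due to \cite{HT}. The point here is to combine the fourth root with a small $\Lambda$. Two matrix inequalities read a vector from a table, but only with a small {\em average} error. The linear programming relaxation of an error-correcting code, in the sense of \cite{FWK}, then makes the error small in {\em each} entry.

\begin{proposition}\label{pr_sep}
Fix $\gamma>0$. Let $A,A'\subseteq\{0,1\}^k$ be disjoint sets of at most $n$ strings. For some $\Lambda=O(n^\gamma)$, the matrix $\Lambda D-1$ on $A\times A'$ is nonnegative and satisfies
$$\rk(\Lambda D-1)=O(k^2n^{1/4+\gamma}).$$
\end{proposition}
\begin{proof}
{\em The code.} Let $b$ be a large power of two, depending only on $\gamma$. By the Gilbert--Varshamov bound there is a binary linear code of length $b$, dimension $b/2$ and distance at least $b/10$. We write its words with entries $\pm1$. Let $M:=b^s$. An array in $\{\pm1\}^{[b]^s}=\{\pm1\}^M$ is a {\em codeword} if all its axis-parallel lines are words of this code. There is a set $J$ of $(b/2)^s$ positions such that every sign pattern on $J$ extends to a codeword. Take the least $s\geq1$ with $M^3|J|\geq2n$. If $b$ is large, then $100^s=O(n^\gamma)$ and $sM=O(n^{1/4+\gamma})$.

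Let $Z$ be the set of all $y\in\R^M$ whose axis-parallel lines lie in the convex hull of the short code. It is a polyhedral shadow of size $O(sM)$. For $y\in Z$ and a codeword $\sigma$ we have
\begin{equation}\label{eq_code}
\max_j|y_j-\sigma_j|\leq\frac{10^s}{M}\sum_j|y_j-\sigma_j| .
\end{equation}
Indeed, write a line of $y$ as a convex combination of words, and let $\lambda$ be the weight of those that differ from the corresponding line of $\sigma$. On this line $|y_j-\sigma_j|$ is at most $2\lambda$, and its mean is at least $2\lambda/10$. Applying this along the $s$ axes in turn gives \eqref{eq_code}.

{\em The table.} Identify $[M]^3\times J$ with a vector space over $\mathbb F_2$. A random linear map $h=(h_1,\dots,h_4)$ from $\{0,1\}^k$ to this space sends a given $a'\in A'$ into $h(A)$ with probability at most $1/2$. Hence $A'$ splits into at most $k+1$ parts, each of which has an image disjoint from $h(A)$ for some $h$. At the cost of a factor $k+1$ we assume that $h(A')\cap h(A)=\emptyset$.

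For $i\in[M]^3$ choose a codeword $\sigma^i$ such that, for $j\in J$, we have $\sigma^i_j=1$ if and only if $(i,j)\in h(A)$. Write $\sigma^i_j=\rho^1_{ij}\rho^2_{ij}$, where the $\rho^1_{ij}$ are independent random signs. The $\rho^2_{ij}$ are then independent random signs too. Regard $\rho^1,\rho^2$ as $4$-linear forms on $\R^M$. By Hoeffding's inequality and a $\frac18$-net of the sphere, each has norm at most $c_0\sqrt M$ with probability greater than $1/2$, where $c_0$ is an absolute constant. Fix an outcome where both bounds hold. For $e=1,2$ and an $M\times M$ matrix $Y$ define
$$\Phi_e(Y)_{j,i_3}:=\frac1{c_0\sqrt M}\sum_{i_1,i_2}\rho^e_{(i_1,i_2,i_3)j}\,Y_{i_1i_2}.$$
The operator norm of $\Phi_e(Y)$ is at most the trace norm $\|Y\|_*$.

{\em The spectrahedron.} The variables are probability vectors $\mu^1,\mu^2,\mu^3\in\R^M$ and $\mu^4\in\R^J$, a matrix $Y$, and vectors $w^1,w^2,y\in\R^M$. Put $y^e:=c_0\sqrt M\,w^e$. We require
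\begin{equation}\label{eq_lmi}
\begin{pmatrix}1&\mu^{1T}&\mu^{2T}\\ \mu^1&\diag\mu^1&Y\\ \mu^2&Y^T&\diag\mu^2\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}1&\mu^{3T}&w^{eT}\\ \mu^3&I&\Phi_e(Y)^T\\ w^e&\Phi_e(Y)&I\end{pmatrix}\succeq0\quad(e=1,2),
\end{equation}
\begin{equation}\label{eq_lin}
(y^1_j,y^2_j,y_j)\in\conv\{(t,t',tt'):\,t,t'=\pm1\}\ \ (j\in[M]),\quad y\in Z,\quad y_j\geq2\mu^4_j-1\ \ (j\in J).
\end{equation}
The total size is $O(sM)$. Let $a\in A$ and $h(a)=(i,j)$. We obtain a feasible point by taking for $\mu^1,\dots,\mu^4$ the unit vectors $\mathbf e_{i_1},\mathbf e_{i_2},\mathbf e_{i_3},\mathbf e_j$, and $Y=\mathbf e_{i_1}\mathbf e_{i_2}^T$, $w^e=\Phi_e(Y)\mathbf e_{i_3}$, $y=\sigma^i$. Indeed, the first matrix in \eqref{eq_lmi} has rank one. The second is the Gram matrix of the columns of $(\mathbf e_{i_3},I,\Phi_e(Y)^T)$, with $I-\Phi_e(Y)\Phi_e(Y)^T\succeq0$ added to the last block.

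{\em The margin.} Let $a'\in A'$ and $h(a')=(i,j)$. For any feasible point put
$$\theta:=\sum_{\nu=1}^4\bigl(1-\mu^\nu_{h_\nu(a')}\bigr).$$
Write the first matrix in \eqref{eq_lmi} as the Gram matrix of the columns of $(g_0,G_1,G_2)$. Then $|g_0|=1$, and $G_\nu$ has Frobenius norm one. Moreover, $\|G_\nu-g_0\mathbf e_{i_\nu}^T\|_F^2=2(1-\mu^\nu_{i_\nu})\leq2\theta$. As $Y=G_1^TG_2$, we get $\|Y-\mathbf e_{i_1}\mathbf e_{i_2}^T\|_*\leq2\sqrt{2\theta}$.

The quadratic form of the second matrix is at most $2\theta$ at $(1,-\mathbf e_{i_3},0)$. It equals one at $(0,0,z)$ if $|z|=1$. The Cauchy--Schwarz inequality gives $|w^e-\Phi_e(Y)\mathbf e_{i_3}|\leq\sqrt{2\theta}$. Together, $|y^e-\rho^e_{i\,\cdot}|\leq3c_0\sqrt{2\theta M}$.

The first condition in \eqref{eq_lin} implies $|y_t-\sigma^i_t|\leq|y^1_t-\rho^1_{it}|+|y^2_t-\rho^2_{it}|$ for all $t\in[M]$. Since $\sigma^i_j=-1$, we conclude from \eqref{eq_code} and \eqref{eq_lin} that
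$$2-2\theta\leq y_j-\sigma^i_j\leq10^s\cdot6c_0\sqrt{2\theta}.$$
Thus $\Lambda_0\theta\geq1$ on the spectrahedron for some $\Lambda_0=O(100^s)$. Put $D_h(a,a'):=\sum_\nu\ind{h_\nu(a)\neq h_\nu(a')}$. By (F2), $\rk(\Lambda_0D_h-1)=O(sM)$.

It remains to replace $D_h$ by $4D$. Let $\pi_t(a)$ be the value of $h_\nu$ at the string obtained from $a$ by setting all bits after the $t$-th to zero. Then
$$D(a,a')-\ind{h_\nu(a)\neq h_\nu(a')}=\sum_{t=1}^k\Bigl(\ind{\pi_{t-1}(a)\neq\pi_{t-1}(a')}+\ind{a_t\neq a'_t}-\ind{\pi_t(a)\neq\pi_t(a')}\Bigr).$$
Each summand is nonnegative and has at most $2M$ distinct rows. Hence $\rk(4D-D_h)\leq8kM$, and $\Lambda:=4\Lambda_0$ is as required.
\end{proof}

The next proposition is exact, although the table has real entries. The use of off-diagonal entries to index pairs is familiar from the factorizations in \cite{LWW}.

\begin{proposition}\label{pr_tab}
Fix $\gamma>0$. Let $A\subseteq\{0,1\}^k$, $|A|=n$, and $c:A\to[-1,1]$. For some $\Lambda=O(n^\gamma)$, and for every larger $\Lambda$,
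$$\rk\bigl(\Lambda D(a,a')+c(a)-c(a')\bigr)_{a,a'\in A}=O(k^3n^{1/4+\gamma}).$$
\end{proposition}
\begin{proof}
As $\rk D\leq2k$, we are free to increase $\Lambda$. We may assume $n\geq2$ and $0\leq c\leq1$. For $\beta:A\to\{0,1\}$, Proposition \ref{pr_sep} and (F1) show that
\begin{equation}\label{eq_bit}
\Lambda D-\ind{\beta(a)\neq\beta(a')}\qquad\text{and}\qquad\Lambda D+\beta(a)-\beta(a')
\end{equation}
have $\rk=O(k^2n^{1/4+\gamma})$. Let $k':=\lceil\frac14\log_2n\rceil$ and $M:=2^{k'}$. Choose an injection $\iota:A\to[M]^4$, and let $D_\iota(a,a')$ count the components in which $\iota(a)$ and $\iota(a')$ differ. Apply \eqref{eq_bit} to the $4k'$ bits of $\iota$. For each component, the number of differing bits minus the indicator that the component differs is a nonnegative matrix with at most $M$ distinct rows. Therefore
\begin{equation}\label{eq_iota}
\rk(4k'\Lambda D-D_\iota)=O(k^3n^{1/4+\gamma}).
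\end{equation}

Let $g:[M]^2\to[-1,1]$ vanish at $(i',j')$. We claim that there is $H\succeq0$ of order $2M$ with
$$3M\bigl(\ind{i\neq i'}+\ind{j\neq j'}\bigr)+g(i,j)=(\mathbf e_i,\mathbf e_j)^TH(\mathbf e_i,\mathbf e_j)\quad\text{for all }i,j.$$
As diagonal blocks take the diagonal matrices with entries $3M\ind{i\neq i'}+g(i,j')$ and $3M\ind{j\neq j'}+g(i',j)$. As off-diagonal block take $\frac12(g(i,j)-g(i,j')-g(i',j))$. The rows belonging to $i'$ and $j'$ vanish, and $H$ is diagonally dominant.

For $\tilde c:[M]^2\times[M]^2\to[0,1]$ write
$$\tilde c(x,y)-\tilde c(x',y')=\bigl(\tilde c(x,y')-\tilde c(x',y')\bigr)+\bigl(\tilde c(x,y)-\tilde c(x,y')\bigr).$$
The claim applies to the first bracket as a function of $x$, and to the second as a function of $y'$. Thus, for every $\tilde c:A\to[0,1]$,
\begin{equation}\label{eq_rest}
\rk\bigl(3MD_\iota+\tilde c(a)-\tilde c(a')\bigr)\leq4M .
\end{equation}
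Finally write $c=\sum_{t=1}^T2^{-t}\beta_t+2^{-T}\tilde c$ with binary $\beta_t$, $0\leq\tilde c\leq1$ and $T:=\lceil\log_2(12k'M)\rceil=O(k)$. Adding \eqref{eq_bit}, \eqref{eq_iota} and \eqref{eq_rest} with the corresponding weights proves the statement with $2\Lambda$ in place of $\Lambda$.
\end{proof}

\section{Consequences for slack matrices}\label{sec_slack}

In \cite{Shi,KSZ}, distant patches of a polytope share their variables, and the large slack between the patches absorbs the resulting error. We use this idea on many scales. The geometry of a patch is now read from a table, and the slack absorbs the term $\Lambda D$.

\begin{theorem}\label{th_tree}
Fix positive integers $p,L$. Let $\omega$ be sufficiently large, $\delta_0>0$ and $\delta_l:=\delta_0\omega^{-l}$. Let $V\subseteq\R^{p-1}$ consist of $n$ points, and let $\mathcal G$ be a set of affine functions with $0\leq g\leq\delta_0$ on $V$. Suppose that successively finer partitions of $V$ into {\em cells} of levels $0,\dots,L$ are given, from $\{V\}$ down to the singletons, such that for all $g\in\mathcal G$ and $1\leq l\leq L$:
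\begin{enumerate}[(a)]
\item each cell of level $l-1$ contains at most $\omega^p$ cells of level $l$,
\item each cell $a$ of level $l$ satisfies $\max_ag-\min_ag\leq(\min_ag+\delta_l)/(8p)$,
\item at most $\alpha$ cells $a$ of level $l$ satisfy $\min_ag\leq\delta_l$, where $\alpha\geq1$ is an integer.
\end{enumerate}
Then $\rk(g(v))_{v\in V,\,g\in\mathcal G}\leq\omega^{3p+1}(\alpha^3n)^{1/4}$.
\end{theorem}
\begin{proof}
We may assume $\alpha\leq n$. We construct matrices $G_v\succeq0$ such that the convex cone $\K$ of all functions $v\mapsto\tr(G_vH)$, $H\succeq0$, contains $\mathcal G$. We write $F\succcurlyeq F'$ if $F-F'\in\K$.

{\em Labels and coordinates.} Let $W\in[\omega^p,2\omega^p)$ be a power of two. Label the children of a cell $a$ by $(a,i)$, with distinct digits $i\in[W]$. Labels are binary strings of length at most $k:=L\log_2W$. Let $a_l(v)$ be the label of the cell of level $l$ containing $v$, and let $i_l(v)$ be its last digit. By the bits of $v$ we mean those of $a_L(v)$.

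In each cell $a$ choose vertices $v_{a,1},v_{a,2},\dots$ of a simplex of maximal volume relative to the affine hull of $a$. By Cramer's rule, the barycentric coordinates of all points of $a$ lie in $[-1,1]$. Repeating a vertex, with coordinate zero, we obtain exactly $p$ vertices. Let $z^l(v)\in[-1,1]^p$ be the coordinates of $v$ in $a_l(v)$. Let $R_{a,i}$ be the matrix whose columns are the coordinates in $a$ of the vertices of $(a,i)$. Put $R_{a,i}:=0$ if $(a,i)$ is not a cell. Then
\begin{equation}\label{eq_R}
z^l(v)=R_{a_l(v),i_{l+1}(v)}\,z^{l+1}(v).
\end{equation}

{\em Hashing.} Given $g$, call a cell of level $l$ {\em near} if $\min_ag\leq\delta_l$, and let $\N_l$ be the set of these cells. The cell $V$ is near, and so is the parent of a near cell. The {\em list} of level $l+1$ consists of all labels $(a,i)$ with $a\in\N_l$ and $i\in[W]$, whether they are cells or not. The list of level $0$ is $\{V\}$. A list has at most $\alpha W$ members. It is determined by the intersection of $V$ with a halfspace, so at most $(n+1)^p$ lists occur on each level as $g$ varies.

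Let $N:=\alpha W^2$. Define $h_0:=1$ and $h_{l+1}(a,i):=\Theta_l(h_l(a),i)$, where $\Theta_l:[N]\times[W]\to[N]$ is a random map. Among at most $\alpha W$ distinct arguments, some $j$ have the same image with probability at most $\alpha W^{2-j}$. Since $\alpha\leq n\leq W^L$, a constant $j=j(p,L)$ permits a union bound over all lists. Choosing the $\Theta_l$ in turn, we achieve that $h_l$ takes each value at most $K:=j^L$ times on each list. We abbreviate $h_l(v):=h_l(a_l(v))$.

{\em The cone $\K$.} An {\em atom} of level $l<L$ is a subset of $V$ obtained by prescribing $h_l(v)=t$, $i_{l+1}(v)=i$ and at most $2K^2+1$ bits of $v$. For each atom $X$ and each $\zeta\in\{1,\,1\pm z^{l+1}_1,\dots,1\pm z^{l+1}_p\}$ we put into $\K$ the functions
\begin{equation}\label{eq_gen}
\mathbf 1_X\,\zeta\qquad\text{and}\qquad\mathbf 1_X\,\zeta\cdot\Bigl(\Lambda D(a_l(v),a)\pm\bigl(c(a_l(v))-c(a)\bigr)\Bigr).
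\end{equation}
Here $a$ runs through the cells of level $l$ with $h_l(a)=t$. The table $c(a)$ is one of the $p^2$ entries of $R_{a,i}$, or the indicator that $(a,i)$ is a cell.

Apply Proposition \ref{pr_tab} with $\gamma:=1/(2pL)$, so that $n^\gamma\leq\omega^{1/2}$ and $\Lambda\lesssim\omega^{1/2}$. Each choice of $X$, $\zeta$, $c$ and the sign needs one diagonal block of $G_v$, which serves all $a$. If $n_t$ cells of level $l$ have hash value $t$, then $\sum_tn_t^{1/4}\leq N^{3/4}n^{1/4}$. As $k=O(\log\omega)$, the order of $G_v$ is at most
$$k^{O(1)}\,W\bigl(N+\omega^{1/2}N^{3/4}n^{1/4}\bigr)\leq\omega^{3p+1}(\alpha^3n)^{1/4}.$$
Call a function {\em $l$-local} if, on each set $\{h_l=t,\ i_{l+1}=i\}$, it depends on at most $2K^2+1$ bits. Every nonnegative $l$-local function belongs to $\K$.

{\em Tests.} Now fix $g\in\mathcal G$. For each $l$ and $t$ select at most $K^2$ bit positions that distinguish those members of the list of level $l$ which have hash value $t$. For such a member $a$, let $\chi_a(v)$ indicate that $h_l(v)=t$ and that $v$ agrees with $a$ in the selected positions. On each level these functions have disjoint supports. For $l<L$ put
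$$F_l:=\sum_{a\in\N_l}\chi_a\,D(a_l(\cdot),a),\qquad E_l:=1-\sum_{a\in\N_l}\chi_a+F_l .$$
Then $E_l\succcurlyeq F_l\succcurlyeq0$ and $E_0=F_0=0$.

For $a\in\N_l$, let $\chi'_a(v)$ indicate that $\chi_a(v)=1$ and $\chi_{(a,i_{l+1}(v))}(v)=1$. Put
$$E'_l:=1-\sum_{a\in\N_l}\chi'_a,\qquad P_{l+1}:=\sum_{a\in\N_l}\ \sum_{i:\,(a,i)\notin\N_{l+1}}\chi'_a\,\ind{i_{l+1}=i}.$$
Both functions are $l$-local with values in $\{0,1\}$. On the atom $\{\chi_a=1,\ i_{l+1}=i\}$ we have $h_{l+1}(v)=h_{l+1}(a,i)$. There, $1-\chi'_a$ indicates that $v$ differs from $a$ in one of at most $K^2$ given positions. So $D(a_l(\cdot),a)-(1-\chi'_a)$ is a sum of nonnegative $l$-local functions on this atom. Hence $E_l\succcurlyeq E'_l$.

For each bit position $j$ we have, pointwise,
$$\sum_{b\in\N_{l+1}}\chi_b\,\ind{v\text{ differs from }b\text{ at }j}\leq E'_l+\sum_{a\in\N_l}\chi_a\,\ind{v\text{ differs from }a\text{ at }j},$$
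where the last sum is zero if $j$ belongs to the digit $i_{l+1}$. Indeed, the left side is at most one, and if $E'_l(v)=0$, only $b=(a,i_{l+1}(v))$ with $\chi_a(v)=1$ can contribute. For the same reason, $1-\sum_{b\in\N_{l+1}}\chi_b\leq E'_l+P_{l+1}$. In each of these inequalities the difference of the two sides is $l$-local. Summing over $j$ we obtain
\begin{equation}\label{eq_E}
F_{l+1}\preccurlyeq(k+1)E_l,\qquad E_{l+1}\preccurlyeq P_{l+1}+(k+2)E_l,\qquad\text{and so}\qquad E_l\preccurlyeq(k+2)^L\sum_{j=1}^lP_j .
\end{equation}

{\em Descent.} For a cell $a$ let $\psi_a(z):=\sum_rz_r\,g(v_{a,r})$, and put
$$T_l(v):=\sum_{a\in\N_l}\chi_a(v)\,\psi_a(z^l(v)).$$
Then $T_0=g$. Moreover $T_L\in\K$, since $T_L$ is nonnegative and $(L-1)$-local. We show that
\begin{equation}\label{eq_T}
T_l-T_{l+1}\succcurlyeq\tfrac12\delta_{l+1}P_{l+1}-3p^2\Lambda\delta_lF_l-4\delta_{l+1}E_l .
\end{equation}
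If $(a,i)$ is a cell, then $\psi_{(a,i)}=\psi_a\circ R_{a,i}$. Otherwise let $\psi_{(a,i)}$ be the constant $\delta_{l+1}$. Put
$$\tilde T_l(v):=\sum_{a\in\N_l}\chi_a(v)\,\psi_{(a,i_{l+1}(v))}(z^{l+1}(v)).$$

Consider the atom $\{\chi_a=1,\ i_{l+1}=i\}$ for $a\in\N_l$, and write $z=z^{l+1}(v)$, $D=D(a_l(v),a)$. By \eqref{eq_R}, $\psi_a(z^l(v))-\psi_a(R_{a,i}z)$ is a sum of $p^2$ terms $g(v_{a,r})\,\Delta\,z_{r'}$, where $\Delta$ is an entry of $R_{a_l(v),i}-R_{a,i}$ and $0\leq g(v_{a,r})\leq2\delta_l$. By \eqref{eq_gen}, the function
$$\Lambda D+\Delta z_{r'}=\tfrac12(1+z_{r'})(\Lambda D+\Delta)+\tfrac12(1-z_{r'})(\Lambda D-\Delta),$$
restricted to the atom, lies in $\K$. If $(a,i)$ is not a cell, the last table in \eqref{eq_gen} gives the same for $\Lambda D-1$. Consequently $T_l\succcurlyeq\tilde T_l-3p^2\Lambda\delta_lF_l$.

To obtain \eqref{eq_T} it is now enough to show that
\begin{equation}\label{eq_loc}
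\tilde T_l-T_{l+1}-\tfrac12\delta_{l+1}P_{l+1}+4\delta_{l+1}E'_l\in\K .
\end{equation}
Partition $V$ into atoms on which all tests of levels $l$ and $l+1$ are constant. On each of them the function in \eqref{eq_loc} has the form $c_0+\sum_rc_rz_r$, and it suffices to have $c_0\geq\sum_r|c_r|$. For a cell $b$ of level $l+1$ we use $\sum_rz_r=1$ to write
$$\psi_b(z)=\min\nolimits_bg+\sum\nolimits_r\bigl(g(v_{b,r})-\min\nolimits_bg\bigr)z_r .$$
By (b), the coefficients of $\psi_b$ satisfy $|c_0|+\sum_r|c_r|\leq2\delta_{l+1}$ if $b\in\N_{l+1}$. For all other labels $b$ they satisfy $c_0-\sum_r|c_r|\geq\frac34\delta_{l+1}$. If $E'_l=1$, then $P_{l+1}=0$ and the term $4\delta_{l+1}$ suffices. If $E'_l=0$, there is a label $b$ such that the function equals $\psi_b-\psi_b=0$ for $b\in\N_{l+1}$, and $\psi_b-\frac12\delta_{l+1}$ otherwise. This proves \eqref{eq_loc}.

Summing \eqref{eq_T} over $l$ and using \eqref{eq_E}, we get
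$$g\succcurlyeq T_L+\sum_{j=1}^L\delta_j\Bigl(\tfrac12-O\bigl(k^{L+1}\Lambda/\omega\bigr)\Bigr)P_j .$$
Since $\Lambda\lesssim\omega^{1/2}$, the coefficients are positive for large $\omega$. Thus $g\in\K$.
\end{proof}

\begin{corollary}\label{cor_reg}
Fix $\eta>0$ and $\kappa\geq1$, and let $\eps$ be small. Let $B$ be $\kappa$-regular and $V\subseteq\partial B$. Suppose that each ball of radius $\sqrt\eps$ centered on $\partial B$ contains at least one and at most $\log^2(1/\eps)$ points of $V$. Then $\conv V$ is a shadow of size $O(\eps^{-d/8-\eta})$, and $d_H(B,\conv V)\lesssim\eps$.
\end{corollary}
\begin{proof}
The outer unit normal $\nu(y)$ is Lipschitz on $\partial B$, and $\nu(y)\cdot(y-v)\asymp|y-v|^2$ for $y,v\in\partial B$ by Blaschke's rolling theorems. This gives the bound on $d_H$. Each facet of $\conv V$ is defined by a function $g(v)=\nu(y)\cdot(y-v)-\theta$ with $y\in\partial B$ and $0\leq\theta\lesssim\eps$. For $v\in V$ and $\delta\geq\eps$ it follows that $g(v)+\delta\asymp|y-v|^2+\delta$.

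Fix $L$, let $\delta_0$ be the diameter of $B$, and let $\omega$ be the largest power of four with $\delta_L\geq\eps$. For $0<l<L$, the cells are the intersections of $V$ with the cubes of nested grids of mesh $c\sqrt{\delta_l}$. For $v,v'$ in one such cell,
$$|g(v)-g(v')|\lesssim|y-v|\,|v-v'|+|v-v'|^2\lesssim c\,(g(v)+\delta_l).$$
So (b) holds with $p=q+1$ if $c$ is small. Condition (a) holds since a cell has $O(\omega^{q/2}\log^2\omega)$ children. Near cells meet a ball of radius $O(\sqrt{\delta_l})$ about $y$, so (c) holds with $\alpha\lesssim\log^2(1/\eps)$. Also $|V|\lesssim\eps^{-d/2}\log^2(1/\eps)$ and $\omega\lesssim\eps^{-1/L}$. For large $L$, the statement follows from Theorem \ref{th_tree} and (F3).
\end{proof}

A maximal $\sqrt\eps$-separated set $V\subseteq\partial B$ yields Theorem \ref{th_haus} for regular bodies.

\begin{proof}[Proof of Theorem \ref{th_rand}]
Let $\eps:=(c\log n/n)^{2/d}$ with $c$ large. By Chernoff's bound and a net on the sphere, the hypothesis of Corollary \ref{cor_reg} holds with probability tending to one. This gives the upper bound. For the lower bound we argue as in \cite{GRT}. A bounded shadow of size $m$ is described by $O(m^4)$ real numbers. If it is a polytope, quantifier elimination shows that the coordinates of its vertices are algebraic over the field generated by these numbers. Almost surely, the coordinates of the $n$ points have transcendence degree $nd$.
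\end{proof}

\section{Proof of the approximation theorem}\label{sec_proof}

For a general body, the number $\alpha$ in Theorem \ref{th_tree} can be large, for instance near the apex of a cone. We show that this happens only on a small part of the boundary, where a lower accuracy is sufficient.

Let $X:=[-1,1]^d$. A convex function $f:\R^d\to\R$ is called {\em admissible} if $|f(x)-\frac12|x|^2|\leq c_d$ for all $x$, where $c_d$ is a sufficiently large constant. Its conjugate $f^*$ is then admissible too. Put $B_f:=\{(x,t):\;f(x)\leq t\leq0\}$.

\begin{proposition}\label{pr_patch}
Let $B\subseteq\R^{d+1}$ be in John position. There are a constant $\sigma\in(0,1)$ and $O(1)$ pairs $(f,\Psi)$ with the following properties. The function $f$ is admissible, $\Psi$ is the map $(x,t)\mapsto(\sigma x,t)$ followed by a rotation, and $\Psi(B_f)\subseteq B$. For each $y\in B$, some pair satisfies $y=\Psi(x,t)$ with $x\in X$ and $f(x)\leq t\leq-|y|/2$.
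\end{proposition}
\begin{proof}
Let $c:=q+d/2$ and $\sigma:=1/(2\sqrt{2c})$. For a unit vector $e$, regard $e$ as vertical and consider the lower boundary function of $B$ over $e^\bot$. It has values in $[-q,0]$ on the unit ball, so it is $2q$-Lipschitz on the ball of radius $1/2$. Extend it from there to a convex $2q$-Lipschitz function $f_0$, and put $f(x):=\max\{f_0(\sigma x),\frac12|x|^2-c\}$. Then $f(x)=f_0(\sigma x)$ on $X$. Moreover, $f(x)\leq0$ implies $|\sigma x|\leq1/2$, whence $\Psi(B_f)\subseteq B$. Let $e$ run through a $(\sigma/q)$-net of the sphere, and for $y\neq0$ take $e$ closest to $-y/|y|$.
\end{proof}

Let $f$ be admissible, and define
$$\varphi((x,t),u):=t-x\cdot u+f^*(u),\qquad S(x,u):=f(x)+f^*(u)-x\cdot u\geq0 .$$
If the epigraph of $f$ is an upper image, then $(-u,-f^*(u))$ runs through the boundary of the lower image, and $\varphi$ is the coupling function of geometric duality \cite{HL,Loe}. The duality map is given by the relation $S=0$. We need its thickening at a scale $0<\delta\lesssim1$, namely the convex bodies
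$$\Gamma(u):=\{x:\;S(x,u)\leq2\delta\},\qquad\Omega(x):=\{u:\;S(x,u)\leq2\delta\}.$$
Note that $S(x,u)\lesssim1$ implies $|x-u|\lesssim1$. We also use the pseudometric and the norms
$$\varrho_\delta(u,u'):=\sup_x\Bigl|\log\frac{S(x,u)+\delta}{S(x,u')+\delta}\Bigr|,\qquad\|h\|_u:=\frac1\delta\max_{x,x'\in\Gamma(u)}h\cdot(x-x').$$
The former decreases as $\delta$ grows. They are related by
\begin{equation}\label{eq_norm}
\varrho_\delta(u,u+h)\leq4\|h\|_u\qquad\text{if }\|h\|_u\leq\tfrac14 .
\end{equation}
To see this, let $S(x_0,u)=0$ and $\theta:=\|h\|_u$. For any $x$, the point $x_0+\frac{\delta}{S(x,u)+\delta}(x-x_0)$ lies in $\Gamma(u)$. Hence $|h\cdot(x-x_0)|\leq\theta(S(x,u)+\delta)$. We have
$$S(x,u+h)=S(x,u)-h\cdot(x-x_0)+S(x_0,u+h).$$
At a zero $x$ of the left side this gives $S(x_0,u+h)\leq\theta\delta$. So $|S(x,u+h)-S(x,u)|\leq2\theta(S(x,u)+\delta)$ for all $x$, and \eqref{eq_norm} follows.

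We say that $x$ is {\em $\tau$-deep} in $\Gamma=\Gamma(u)$ if $x+\tau(\Gamma-\Gamma)\subseteq\Gamma$. With the centroid as origin, $\Gamma-\Gamma\subseteq(d+1)\Gamma$. So for $\tau<1/(d+1)$ the $\tau$-deep points fill at least the fraction $(1-(d+1)\tau)^d$ of $\Gamma$. If $x$ is $\tau$-deep in $\Gamma(u)$, then
\begin{equation}\label{eq_deep}
\|u'-u\|_u\leq4/\tau\qquad\text{for all }u'\in\Omega(x),
\end{equation}
because the affine function $S(\cdot,u')-S(\cdot,u)$ is at least $-2\delta$ on $\Gamma(u)$ and at most $2\delta$ at $x$.

The next two propositions are versions of known facts on cap coverings and Macbeath regions, compare \cite{BL,AFM}. We include proofs in the form needed here.

\begin{proposition}\label{pr_net}
Fix $r\in(0,\frac12]$. Let $\U$ be a subset of a fixed Euclidean ball whose points have mutual $\varrho_\delta$-distance at least $r$. Then:
\begin{enumerate}[(i)]
\item $\sum_{u\in\U}\vol\Gamma(u)\lesssim1$ and $|\U|\lesssim\delta^{-d/2}$.
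\item For $\omega\geq1$, each $\varrho_{\omega\delta}$-ball of radius $\frac12$ contains $O(\omega^d)$ points of $\U$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq_norm}, the sets $U_u:=\{u':\;\|u'-u\|_u\leq r/10\}$, $u\in\U$, are disjoint and lie in a ball of bounded radius.

(i) If $x$ is $\tau$-deep in $\Gamma(u)$, then by \eqref{eq_deep} the set $U_u\cap\Omega(x)$ contains a copy of $\Omega(x)$ scaled by $r\tau/40$. Hence $x$ is $\tau$-deep in $O(\tau^{-d})$ of the sets $\Gamma(u)$. Taking $\tau=1/(2d+2)$ gives the first bound. The set $U_u$ is a translate of the polar of $\Gamma(u)-\Gamma(u)$, scaled by $r\delta/10$. By John's theorem, $\vol U_u\cdot\vol\Gamma(u)\gtrsim\delta^d$. The Cauchy--Schwarz inequality yields
$$|\U|\,\delta^{d/2}\lesssim\Bigl(\sum\vol U_u\Bigr)^{1/2}\Bigl(\sum\vol\Gamma(u)\Bigr)^{1/2}\lesssim1 .$$

(ii) Let $u_0$ be the center, and let $\Gamma_0$ and $\|\cdot\|_0$ be its body and norm at scale $\omega\delta$. Let $u\in\U$ lie in the ball. Then $S(\cdot,u_0)\leq4\omega\delta$ on $\Gamma(u)$. So $\Gamma(u)$ lies in a translate of $2\Gamma_0$, and $\|\cdot\|_u\leq2\omega\|\cdot\|_0$. Likewise $S(\cdot,u)\leq4\omega\delta$ on $\Gamma_0$, which gives $\|u-u_0\|_0\leq6$. The $\|\cdot\|_0$-balls of radius $r/(20\omega)$ about these points $u$ are disjoint, and we compare volumes.
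\end{proof}

For a convex body $\Omega$ and $v\in\Omega$, put $M^\lambda(v):=\{v+\lambda h:\;v\pm h\in\Omega\}$.

\begin{proposition}\label{pr_mac}
Fix $\lambda\in(0,1)$. Let $\Omega\subseteq\R^d$ be in John position and $0<\tau<1$. Let $Y\subseteq(1-\tau)\Omega$ be such that $v'\notin M^\lambda(v)$ for all distinct $v,v'\in Y$. Then $|Y|\lesssim\tau^{-(d-1)/2}$ if $d\geq2$, and $|Y|\lesssim\log(2/\tau)$ if $d=1$.
\end{proposition}
\begin{proof}
For $d=1$, each dyadic range of distances to an endpoint contains $O(1)$ points of $Y$. Let $d\geq2$. Only $O(1)$ points of $Y$ have norm at most $1/2$. Apply Proposition \ref{pr_patch} to $\Omega$, one dimension lower. Each other point has the form $\Psi(x,t)$ with $t\leq-1/4$ and $\tau\leq t-f(x)\lesssim1$.

Consider those points that belong to one pair $(f,\Psi)$ and satisfy $\delta\leq t-f(x)<2\delta$, where $\delta=2^j\tau$. By Proposition \ref{pr_net}(i) for $f^*$, they split into $O(\delta^{-(d-1)/2})$ classes with the following property: within a class, $\log(S(x,u)+\delta)$ for every $u$, $(t-f(x))/\delta$ and $t$ all vary by at most $\lambda/10$. Then each of the affine functions $\varphi(\cdot,u)$ and $-t$, which define $B_f$, varies within a class by at most $\lambda$ times its value. Two points $v,v'$ of one class would thus satisfy $v'\in M^\lambda(v)$. So each class has at most one point, and we sum over $j$.
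\end{proof}

We can now bound the part of the boundary on which many dual points are near.

\begin{proposition}\label{pr_tail}
Let $\U$ be as in Proposition \ref{pr_net} and $\alpha\geq1$. The set of points that lie in more than $\alpha$ of the bodies $\Gamma(u)$, $u\in\U$, has volume $O(\alpha^{-6/d})$. If $d=1$, its volume is $O(e^{-c\alpha})$ for a constant $c>0$.
\end{proposition}
\begin{proof}
Fix $x$ and let $\Omega:=\Omega(x)$, $\lambda:=r/50$. We first show that
\begin{equation}\label{eq_mac}
\varrho_\delta(v,v')\leq8\lambda\qquad\text{for }v\in\Omega,\ v'\in M^\lambda(v).
\end{equation}
For any $x'$, the function $S(x',\cdot)-S(x,\cdot)+2\delta$ is affine and nonnegative on $\Omega$. So it changes by at most $\lambda(S(x',v)+2\delta)$ between $v$ and $v'$. The convex function $S(x,\cdot)$ has values in $[0,2\delta]$ on $\Omega$, so it changes by at most $2\lambda\delta$. Hence $|S(x',v')-S(x',v)|\leq4\lambda(S(x',v)+\delta)$, which gives \eqref{eq_mac}.

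Let $o$ be the center of the John ellipsoid of $\Omega$. To each $u\in\U$ for which $x$ is $\tau$-deep in $\Gamma(u)$, assign the point $v(u):=u+\frac{r\tau}{200}(o-u)$. By \eqref{eq_deep} and \eqref{eq_norm}, $\varrho_\delta(u,v(u))\leq r/10$. Since $\U$ is $r$-separated, \eqref{eq_mac} shows that $v(u')\notin M^\lambda(v(u))$ for $u'\neq u$. For $d\geq2$, Proposition \ref{pr_mac} implies that $x$ is $\tau$-deep in $O(\tau^{-(d-1)/2})$ of the bodies.

We may assume that $\alpha$ is large. Choose $\tau\asymp\alpha^{-2/(d-1)}$ so that this number is at most $\alpha/2$. A point lying in more than $\alpha$ bodies then lies in at least $\alpha/2$ of them without being $\tau$-deep. By Proposition \ref{pr_net}(i), the set of such points has volume
$$\lesssim\frac1\alpha\sum_{u\in\U}\tau\vol\Gamma(u)\lesssim\alpha^{-(d+1)/(d-1)}.$$
We have $(d+1)/(d-1)\geq6/d$, because $(d-2)(d-3)\geq0$ for every integer $d$. For $d=1$ the same argument works with $\tau=e^{-c\alpha}$.
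\end{proof}

\begin{proposition}\label{pr_step}
Fix $\eta>0$. Let $f$ be admissible, $0<\eps\leq1$, and let $\alpha\geq1$ be an integer. There are a set $X'\subseteq X$, whose volume is bounded as in Proposition \ref{pr_tail}, and a shadow $Q\subseteq B_f$ of size $O(\alpha^{3/4}\eps^{-d/8-\eta})$ which contains all $(x,t)$ with $x\in X\setminus X'$ and $f(x)+\eps\leq t\leq0$.
\end{proposition}
\begin{proof}
Let $U$ be a ball of bounded radius that contains all subgradients of $f$ on $X$. Let $\delta_0\geq1$ be a constant bound for $S$ on $X\times U$. Put $p:=d+2$, fix $L\geq(3p+1)/\eta$, and let $r:=1/(32pL)$ and $\omega:=(\delta_0/\eps)^{1/L}$, so that $\delta_L=\eps$. For $1\leq l\leq L$, let $\U_l$ be a maximal $r$-separated subset of $U$ with respect to $\varrho_{\delta_l}$. Assign to each point of $\U_{l+1}$ a parent in $\U_l$ at $\varrho_{\delta_l}$-distance at most $r$. Let $X'$ be the set of all $x\in X$ such that, for some $l$, more than $\alpha$ points $u\in\U_l$ satisfy $S(x,u)\leq2\delta_l$. Proposition \ref{pr_tail} bounds its volume.

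We apply Theorem \ref{th_tree} to the points $(u,f^*(u))$, $u\in\U_L$, and to the functions $S(x,\cdot)$, $x\in X\setminus X'$, which are affine in these points. A cell of level $l\geq1$ consists of the descendants of one point of $\U_l$. They have $\varrho_{\delta_l}$-distance at most $Lr$ from it. This gives (b), and it gives (c) by the definition of $X'$. Proposition \ref{pr_net} gives (a) for large $\omega$, as well as $|\U_L|\lesssim\eps^{-d/2}$. We obtain a factorization $S(x,u)=\tr(G_xH_u)$ of order $O(\alpha^{3/4}\eps^{-d/8-\eta})$. If $\omega$ is not large, then $|\U_L|=O(1)$ and this is trivial. Put
$$Q:=\bigl\{(x,t):\;x\in X,\ t\leq0,\ \exists\,t'\leq t-\eps\ \ \exists\,G\succeq0\ \ \forall u\in\U_L:\ \varphi((x,t'),u)=\tr(GH_u)\bigr\}.$$
Taking $t'=f(x)$ and $G=G_x$ shows that $Q$ contains the stated points. Conversely, let $(x,t)\in Q$. Some $u\in\U_L$ is within $\varrho_\eps$-distance $r$ of a subgradient of $f$ at $x$, so $S(x,u)\leq\eps$. Then $0\leq\varphi((x,t'),u)=t'-f(x)+S(x,u)\leq t-f(x)$. Thus $Q\subseteq B_f$.
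\end{proof}

\begin{proof}[Proof of Theorem \ref{th_vol}]
The statement is affinely invariant, so let $B$ be in John position and $\eps\leq1/2$. Consider a pair $(f,\Psi)$ from Proposition \ref{pr_patch}. Put $\alpha_j:=2^j$ and $\eps_j:=2^{6j/d}\eps$ for $j=0,\dots,J$, where $J=O(\log(1/\eps))$ is the last index with $\eps_J\leq1$. Proposition \ref{pr_step} yields sets $X'_j$ of volume $O(\eps/\eps_j)$ and shadows $Q_j\subseteq B_f$. Since $\alpha_j^{3/4}\eps_j^{-d/8}=\eps^{-d/8}$, each $Q_j$ has size $O(\eps^{-d/8-\eta})$.

For each $x\in X$ use the first $j$ with $x\notin X'_j$, if there is one. The part of $B_f$ over $X$ that is not covered by the $Q_j$ then has volume
$$\lesssim\eps_0+\sum_{j=1}^J\eps_j\vol X'_{j-1}+\vol X'_J\lesssim\eps\log(1/\eps).$$
Let $Q$ be the convex hull of the sets $\Psi(Q_j)$ over all $j$ and all pairs. Then $Q\subseteq B$ and $\vol(B\setminus Q)\lesssim\eps\log(1/\eps)$, and $Q$ has size $O(\eps^{-d/8-\eta}\log(1/\eps))$. As $\eta$ is arbitrary, replacing $\eps$ by a small multiple of $\eps/\log(1/\eps)$ gives the result.
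\end{proof}

\begin{proof}[Proof of Theorem \ref{th_haus} for planar bodies]
The John ellipse of $B$ lies in the unit disc. So $B$ is the image of a body in John position under a nonexpansive affine map, and we may assume that $B$ is in John position. For each pair $(f,\Psi)$ apply Proposition \ref{pr_step} with $\alpha=O(\log(2/\eps))$ so large that $X'$ has length less than $\eps$. Every point of $X=[-1,1]$ is then within $\eps$ of $X\setminus X'$. As $f$ is $O(1)$-Lipschitz on $X$, the convex hull of the resulting shadows has Hausdorff distance $O(\eps)$ from $B$. Rescaling $\eps$ and $\eta$ completes the proof.
\end{proof}

\end{document}
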